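# The number of maximization steps needed to find a weighted supremum norm and the value of a Markov decision process

Claude

*Autonomous unpublished manuscript*

**Summary.** A Markov decision process with finitely many states, bounded rewards and an arbitrary decision space is supposed to be accessible only through the approximate maximization step of successive approximations. If the best contraction radius over all weighted supremum norms is $1-1/H$, then a nearly best weight function can be found in a number of steps that grows like $\ln\ln H$. Given a weight function with radius $1-1/H$, the same holds for finding a nearly optimal stationary strategy and bounds for the value function, with accuracy measured relative to $H$. The order $\ln\ln H$ cannot be improved, from two and three states on respectively. Only maximization steps are counted; the other work is exponential in the number of states.

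## 1. Introduction

We take the model of Wessels [12] with a finite state space $\mathcal S=\{1,\dots,n\}$ and an arbitrary decision space $\mathcal K$. Decision $k$ in state $i$ earns $r_i^k$ and leads to state $j$ with probability $p_{ij}^k$. The rewards are bounded, and $\sum_j p_{ij}^k\le 1$. A policy $f:\mathcal S\to\mathcal K$ has reward vector $r(f)$ and transition matrix $P(f)$. Put

$$L_fv:=r(f)+P(f)v,\qquad Uv:=\sup_f L_fv,\qquad Tv:=\sup_f P(f)v .$$

Suprema, inequalities, powers and logarithms of vectors are taken componentwise. A number added to a vector is added to each component.

A positive function $\mu$ on $\mathcal S$ is called a weight. It defines the norm $\|v\|=\max_i\mu(i)|v_i|$, in which $U$ has the contraction radius

$$\rho(\mu):=\sup_{i,k}\ \mu(i)\sum_j p_{ij}^k\,\mu^{-1}(j).$$

Suppose that $\rho(\mu)\le\rho<1$ and $\|r(f)\|\le M$ for all $f$, and write $H:=1/(1-\rho)$. Then the value function $V$ of the total reward problem is the unique fixed point of $U$, and $\|V\|\le MH$ ([12], lemma 2 and theorem 1). The total reward of the stationary strategy that always uses $f$ is denoted by $V(f^{(\infty)})$.

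Since $\mathcal K$ is arbitrary, the decisions cannot be listed. The algorithm of [12] reaches them through one operation.

**Maximization step.** A vector $v$ is submitted. A policy $f$ with $L_fv\ge Uv-\delta\mu^{-1}$ is returned, together with $r(f)$ and $P(f)$. The tolerance $\delta\ge0$ is known. If no weight has been given, it refers to $\mu\equiv1$.

A *procedure* may compute freely between steps, but it has no control over which admissible policy is returned.

The algorithm of [12] needs $\mu$ and $\rho$ as input. Condition A of that paper only says that they exist, that is, that

$$\gamma:=1-\inf_\mu\rho(\mu)$$

is positive. The error bounds carry the factor $1/(1-\rho)$, so a good weight is one for which $1-\rho(\mu)$ is close to $\gamma$ in ratio. This raises a question. *How many maximization steps does it take to find a good weight, and how many does it then take to solve the problem?*

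The classical choice of $\mu^{-1}$ is the maximal expected lifetime (Veinott [11], who credits Hoffman; see also Feinberg and Huang [6]). Its computation is another decision problem of the same kind. Van Hee and Wessels [9] characterize the existence of weights, and Akian and Gaubert [1] relate the best radius to nonlinear spectral radii. For explicitly listed decisions there are polynomial time methods for that radius (Blondel and Nesterov [3], Akian et al. [2]), and many methods for $V$ (e.g. Ye [13], Graur, Sidford and Tu [8]). Their cost depends on the number of decisions.

For a general decision space, successive approximations may need about $H\ln(1/\varepsilon)$ steps to reach the accuracy $\varepsilon MH$. A step with $\delta=0$ is also a separation oracle for the convex set $\{v: Uv\le v\}$, so cutting plane methods (e.g. Lee, Sidford and Wong [10]) need $O(n\ln(nH/\varepsilon))$ steps. Chen, Li and Yannakakis [4] obtain a bound that is polynomial in $n$ and logarithmic in $H/\varepsilon$ for every supremum norm contraction. We know of no earlier bound for general decision spaces that grows more slowly than $\ln H$.

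We show that for fixed $n$ and $\varepsilon$ the number of steps can be brought down to the order $\ln\ln H$ for the value, and $\ln\ln(1/\gamma)$ for the weight. In general it can be brought down no further. Section 2 contains the tools, section 3 the two procedures, and section 4 the lower bounds. Section 5 treats games, and shows that monotonicity and contraction alone do not give such a reduction. All constants hidden by $O(\cdot)$ are absolute.

## 2. Boxes, grids and weights

A *box* is a set $C=[l,u]=\{x\in\mathbb R^n: l\le x\le u\}$ with $l\le u$. Its distance to a point $x$ is

$$d_C(x):=\max\{0,\ \max_i(x_i-u_i),\ \max_i(l_i-x_i)\}.$$

Suppose that every coordinate of $x$ receives a sign, where $+$ suggests that it is too low and $-$ that it is too high. We say that these signs *refute* $C$ if there is an $i$ such that

- $x_i-u_i=d_C(x)$ and $i$ has the sign $+$, or
- $l_i-x_i=d_C(x)$ and $i$ has the sign $-$.

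For a finite nonempty family $\mathcal C$ of boxes we use the following *elimination*.

**start:** all boxes of $\mathcal C$ are alive.

**iteration part:** for each living box $C$, let $g_C$ be the number of living boxes disjoint from $C$. Choose $x$ to minimize $\sum_C g_C\,d_C(x)$, obtain signs at $x$, and discard the refuted boxes. Repeat until no two living boxes are disjoint.

**stop:** if any boxes are alive, let $x^*$ be the componentwise maximum of their lower corners.

Since the living boxes meet pairwise, $x^*$ lies in each of them. Balanced query points for the supremum norm were introduced in [4]. Counting pairs of incompatible candidates is a device from active learning (Dasgupta [5]).

**Lemma 1.** Whatever signs are obtained, the elimination ends after at most $1+7\ln|\mathcal C|$ iterations.

**Proof.** Let $\Phi>0$ be the number of unordered pairs of disjoint living boxes. The function to be minimized is convex, piecewise linear and nonnegative. So it has a minimizer $x$, at which $0$ is a subgradient. Hence there are numbers $a_{Ci},b_{Ci}\ge0$ with these properties:

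- $a_{Ci}>0$ only if $x_i-u_i=d_C(x)$, and $b_{Ci}>0$ only if $l_i-x_i=d_C(x)$;
- $\sum_i(a_{Ci}+b_{Ci})\le1$, with equality if $x\notin C$;
- $\sum_C g_Ca_{Ci}=\sum_C g_Cb_{Ci}$ for each $i$.

The sign $+$ at $i$ refutes all boxes with $a_{Ci}>0$, and the sign $-$ refutes all boxes with $b_{Ci}>0$. Therefore

$$\sum_{C\text{ refuted}}g_C\ \ge\ \frac12\sum_C g_C\sum_i(a_{Ci}+b_{Ci})\ \ge\ \frac12\sum_{C\not\ni x}g_C\ \ge\ \frac\Phi2 .$$

The last inequality holds because each disjoint pair has a member that does not contain $x$. The sum on the left counts each pair at most twice, so at least $\Phi/4$ pairs disappear. Initially $\Phi<|\mathcal C|^2$, and $2/\ln(4/3)<7$. □

We now need a small family of boxes that contains a narrow box which is never refuted. A uniform grid would need about $H^n$ points. Instead we round the *differences* between consecutive components to a fixed relative precision, by means of a concave or a convex function. Relative precision is used in a related way by Frederiksen and Miltersen [7], who write the probabilities of strategies in floating point form.

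A *row* is a vector $p\ge0$ with $\sum_jp_j\le1$.

**Lemma 2.** Let $B\ge1$ and $0<\eta\le\frac12$. There is a set $G\subset\mathbb R^n$, depending only on $n,B,\eta$, with

$$\ln|G|=O\big(n\ln\ln(3B)+n\ln(n/\eta)\big)$$

and with the following property. For every $z$ with $\max_i|z_i|\le B$ there are $w^+,w^-\in G$ and numbers $s_i^+,s_i^-\in[1-\eta,1]$ such that, for all $i$ and all rows $p$,

$$|w_i^\pm-z_i|\le\eta(|z_i|+1), \tag{1}$$

$$pw^+-w_i^+\le s_i^+(pz-z_i)+\eta,\qquad pw^--w_i^-\ge s_i^-(pz-z_i)-\eta . \tag{2}$$

**Proof.** Put $q:=1+\eta/n$, and let $E$ be the set of integer powers of $q$ in $[\eta/4,3B]$. Let $G$ consist of all $w$ for which any two consecutive elements of the set $\{0,w_1,\dots,w_n\}$ differ by an element of $E$. Such a $w$ is determined by an ordering of $n+1$ indices and $n$ differences from $E\cup\{0\}$. So

$$|G|\le(n+1)!\,(|E|+1)^n,\qquad |E|\le1+\frac{2n}\eta\ln\frac{12B}\eta ,$$

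which gives the bound on $\ln|G|$.

Round each $z_i$ to a nearest multiple $h_i$ of $\eta/2$, and put $h_0:=0$. Let $a_0<\dots<a_m$ be the distinct values among $h_0,\dots,h_n$. Then $m\le n$ and $\eta/2\le a_k-a_{k-1}\le3B$.

For $k=1,\dots,m$ choose $\sigma_k\in(q^{-k},q^{1-k}]$ such that $\sigma_k(a_k-a_{k-1})$ is an integer power of $q$. The $\sigma_k$ decrease, and they lie in $[1-\eta,1]$ because $q^{-n}\ge e^{-\eta}$. Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $\sigma_k$ on $[a_{k-1},a_k]$. (If $m=0$, take the identity.) It is concave, and $w_i^+:=\varphi(h_i)$ defines an element of $G$. Inequality (1) follows from $|\varphi(h_i)-h_i|\le\eta|h_i|$ and $|h_i-z_i|\le\eta/4$.

Let $s_i^+$ be the slope of $\varphi$ on a piece adjacent to $h_i$, and put $p_0:=1-\sum_{j\ge1}p_j$. Concavity gives

$$pw^+-w_i^+=\sum_{j=0}^np_j\big(\varphi(h_j)-\varphi(h_i)\big)\le s_i^+\sum_{j=0}^np_j(h_j-h_i)\le s_i^+(pz-z_i)+\frac\eta2 .$$

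For $w^-$ choose $\sigma_k\in(q^{k-1-m},q^{k-m}]$ instead. Then $\varphi$ is convex, and the same computation gives the second half of (2). □

The last lemma says that a nearly best weight need not vary much, however small $\gamma$ is. For a positive vector $b$ and $\mu=b^{-1}$, the inequality $\rho(\mu)\le1-g$ is the same as $Tb\le(1-g)b$.

**Lemma 3.** Let $b>0$ satisfy $Tb\le(1-g)b$ with $g\ge0$, and let $0<\eta\le\frac12$. Then there is a $b'>0$ with

$$Tb'\le\big(1-(1-\eta)g\big)b',\qquad \max_i b'_i\le\eta^{-n}\min_ib'_i .$$

**Proof.** Let $a_1<\dots<a_m$ be the distinct components of $b$. Put

$$b^{(k)}:=\min\{b/a_k,1\},\qquad b':=\sum_{k=1}^m\eta^{-k}b^{(k)} .$$

We have $Tb^{(k)}\le\min\{(1-g)b/a_k,\,1\}$. Consider a state $i$ with $b_i=a_j$. Then $(Tb^{(k)})_i\le(1-g)b_i^{(k)}$ for $k\ge j$, and $(Tb^{(k)})_i\le b_i^{(k)}=1$ for $k<j$. As $T$ is sublinear,

$$b_i'-(Tb')_i\ge gX,\qquad\text{where } X:=\sum_{k\ge j}\eta^{-k}b_i^{(k)}\ge\eta^{-j}.$$

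The terms of $b_i'$ with $k<j$ add up to at most $X\eta/(1-\eta)$. So $X\ge(1-\eta)b_i'$, which proves the first assertion. The second follows from $\eta^{-1}\le b_i'\le\eta^{-n}/(1-\eta)$. □

## 3. Two procedures

We first suppose that a weight is given. The input and the form of the output are those of the algorithm in [12]. As there, any distance between the bounds greater than $\delta/(1-\rho)$ can be prescribed.

**Theorem 1.** Let $\mu$, $\rho<1$ and $M>0$ be given, with $\rho(\mu)\le\rho$ and $\|r(f)\|\le M$ for all $f$. Let $H=1/(1-\rho)$ and $0<\varepsilon\le1$. There is a deterministic procedure which uses

$$O\big(n\ln\ln(3H)+n\ln(2n/\varepsilon)\big)$$

maximization steps and finds a vector $v$ and a policy $f$ with

$$v\ \le\ V(f^{(\infty)})\ \le\ V\ \le\ v+\frac{\delta+\varepsilon M}{1-\rho}\,\mu^{-1}.$$

**Proof.** Replace $p_{ij}^k$ by $\mu(i)p_{ij}^k\mu^{-1}(j)$, multiply rewards and values in state $i$ by $\mu(i)/M$, and divide $\delta$ by $M$. We may thus assume that $\mu\equiv1$, $M=1$, and all row sums are at most $\rho$. For numbers $t\ge0$ we then have

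$$U(w+t)\le Uw+\rho t,\qquad U(w-t)\ge Uw-\rho t. \tag{3}$$

Put $\eta:=\varepsilon/9$ and take $G$ from lemma 2 with $B=H$. Let $\mathcal C$ consist of all boxes of the form

$$\big[\,w^--(\delta+3\eta)H,\ \ w^++2\eta H\,\big],\qquad w^-,w^+\in G. \tag{4}$$

Run the elimination. To obtain signs at $x$, submit $x$ to a maximization step, which returns a policy $f_x$. Give $i$ the sign $+$ if $(L_{f_x}x)_i>x_i$, and the sign $-$ otherwise. Since $|\mathcal C|\le|G|^2$, lemma 1 gives the stated number of steps.

Apply lemma 2 to $z=V$, and let $l,u$ be the corners in (4) for the resulting $w^\pm$. By (1) we have $|w^\pm-V|\le2\eta H$. Hence

$$V-(\delta+5\eta)H\le l\le V\le u\le V+4\eta H, \tag{5}$$

and in particular $C:=[l,u]$ belongs to $\mathcal C$. For a decision in state $i$ with reward $r$ and row $p$, (2) and $|r|\le1$ give

$$r+pw^+-w_i^+\le s_i^+(r+pV-V_i)+2\eta,$$

$$r+pw^--w_i^-\ge s_i^-(r+pV-V_i)-2\eta .$$

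We take suprema over the decisions and use $UV=V$. This yields

$$Uw^+\le w^++2\eta,\qquad Uw^-\ge w^--2\eta. \tag{6}$$

We claim that $C$ is never refuted. Suppose that $x_i-u_i=d_C(x)$. Then $t:=x_i-w_i^+$ satisfies $t\ge2\eta H$ and $x\le w^++t$. By monotonicity, (3) and (6),

$$(L_{f_x}x)_i\le(Ux)_i\le w_i^++2\eta+\rho t=x_i+2\eta-t/H\le x_i ,$$

so $i$ has the sign $-$. Suppose next that $l_i-x_i=d_C(x)$. Then $t:=w_i^--x_i$ satisfies $t\ge(\delta+3\eta)H$ and $x\ge w^--t$. Therefore

$$(L_{f_x}x)_i\ge(Ux)_i-\delta\ge x_i+t/H-2\eta-\delta>x_i ,$$

so $i$ has the sign $+$. This proves the claim. Thus $x^*\in C$, and (5) gives $V\le x^*+(\delta+5\eta)H$.

To obtain a policy, restrict the decisions in each state to those that have been returned there. This finite problem is completely known. Let $U'$ be its operator, $V'$ its value, and $f^{(\infty)}$ an optimal stationary strategy for it. Every submitted $x$ satisfies

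$$U'x-\delta\le L_{f_x}x\le U'x .$$

So the argument above applies to the restricted problem, with the same points and the same signs. The box belonging to $V'$ is therefore not refuted either, and (5) gives $x^*\le V'+4\eta H$. Since $V'=V(f^{(\infty)})\le V$, the assertion holds with $v:=x^*-4\eta H$. □

In this proof the policy came from the smallest model that agrees with the answers. A weight will come from the largest one.

**Theorem 2.** Let $M>0$ with $|r_i^k|\le M$ for all $i,k$ be given, and let $0<\varepsilon<1$. Suppose that $\gamma>0$. There is a deterministic procedure which, without knowledge of $\gamma$, uses

$$O\big(n\ln\ln(3/\gamma)+n\ln(2n/\varepsilon)\big)$$

maximization steps and finds a weight $\mu$ and a number $\rho$ with

$$\rho(\mu)\le\rho,\qquad 1-\rho\ge(1-\varepsilon)\gamma .$$

**Proof.** Put

$$\eta:=\frac\varepsilon{50},\qquad\theta:=\frac\eta{n\ln(1/\eta)},\qquad\omega:=\frac{1+2\eta}{1-2\eta}.$$

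The procedure works in rounds. A round has a parameter $\kappa\in(0,1)$, and we write $\beta:=1-\kappa$ and $B:=\kappa^{-1/\theta}$.

*a) An auxiliary equation.* The continuous map $x\mapsto\beta Tx+x^{1-\theta}$ sends $[1,B]^n$ into itself. So there is a $z\in[1,B]^n$ with

$$z=\beta Tz+z^{1-\theta}. \tag{7}$$

We show that $\xi:=\min_iz_i^{-\theta}$ satisfies

$$\xi\ge(1-2\eta)\gamma. \tag{8}$$

Let $0<g<\gamma$, choose $b>0$ with $Tb\le(1-g)b$, and take $b'$ from lemma 3. Let $i$ maximize $z_i/b_i'$. Then $(Tz)_i\le(1-(1-\eta)g)z_i$, so (7) gives $z_i^{-\theta}\ge(1-\eta)g$. Moreover $\max_jz_j\le\eta^{-n}z_i$ and $\eta^{n\theta}=e^{-\eta}$. Hence $\xi\ge e^{-\eta}(1-\eta)g$, and (8) follows as $g\uparrow\gamma$.

*b) The elimination.* Take $G$ from lemma 2 for this $B$ and $\eta$. We run the elimination in the coordinates $\ln x$, on all boxes of the form $[\ln l,\ln u]$ with

$$l=\omega^{-2/\theta}w^-,\qquad u=\omega^{1/\theta}w^+,\qquad w^\pm\in G,\quad w^\pm>0 .$$

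To obtain signs at $\ln x$, submit $\Lambda x$, where $\Lambda:=(2M+\delta)/(\eta\min_ix_i^{1-\theta})$. The returned policy $f_x$ has $\Lambda P(f_x)x\ge\Lambda Tx-2M-\delta$, so

$$Tx-\eta x^{1-\theta}\le P(f_x)x\le Tx. \tag{9}$$

Define

$$e_i(x):=\frac{x_i-\beta(Tx)_i}{x_i^{1-\theta}},$$

and let $\tilde e_i(x)$ be the same expression with $P(f_x)$ in place of $T$. Give $i$ the sign $+$ if $\tilde e_i(x)<1$, and the sign $-$ otherwise. By (9), $e_i(x)\le\tilde e_i(x)\le e_i(x)+\eta$.

Apply lemma 2 to $z$. As $z\ge1$, (1) gives $|w^\pm-z|\le2\eta z$. Since $\theta<1$, the corresponding corners satisfy

$$\omega^{-3/\theta}z\le l\le z\le u\le\omega^{2/\theta}z. \tag{10}$$

So they define a box $C$ of our family. Now use (2) for the rows $\beta p$, where $p$ runs through the rows of state $i$, and take suprema. With (7) and $z_i^{1-\theta}\ge1$ we obtain

$$w_i^+-\beta(Tw^+)_i\ge(1-2\eta)z_i^{1-\theta},\qquad w_i^--\beta(Tw^-)_i\le(1+\eta)z_i^{1-\theta}.$$

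Hence $e_i(w^+)\ge1/\omega$ and $e_i(w^-)\le\omega$.

The box $C$ is never refuted. If $\ln x_i-\ln u_i=d_C(\ln x)$, then $x\le tw^+$ with equality at $i$, for some $t\ge\omega^{1/\theta}$. Since $T$ is monotone and positively homogeneous,

$$\tilde e_i(x)\ge e_i(x)\ge t^\theta e_i(w^+)\ge1,$$

so the sign is $-$. If $\ln l_i-\ln x_i=d_C(\ln x)$, then $x\ge tw^-$ with equality at $i$, for some $t\le\omega^{-2/\theta}$. In that case

$$\tilde e_i(x)\le t^\theta e_i(w^-)+\eta\le1/\omega+\eta<1,$$

so the sign is $+$.

*c) The weight.* When the elimination has ended, let $R_i$ be the set of all rows $p$ such that

$$px\le(P(f_x)x)_i+\eta x_i^{1-\theta}$$

for every $x$ used in this round. This polytope is known to the procedure. By (9) it contains all true rows of state $i$. Put $(\hat Tv)_i:=\max_{p\in R_i}pv$. Then $T\le\hat T$, and (9) holds with $\hat T$ in place of $T$.

Without further steps the procedure determines a solution $\hat z\in[1,B]^n$ of (7) for $\hat T$, and $\hat\xi:=\min_i\hat z_i^{-\theta}$. The analysis in b) used only (7), (9) and the fact that $T$ is a supremum over rows. So it applies to $\hat T$, with the same points and signs. The boxes belonging to $z$ and $\hat z$ are therefore both alive at the end, and they meet. By (10), $\hat z\le\omega^{5/\theta}z$. With (8) and $1/\omega\ge1-4\eta$ this gives

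$$\hat\xi\ge\omega^{-5}\xi\ge(1-22\eta)\gamma. \tag{11}$$

On the other hand, $\beta T\hat z\le\beta\hat T\hat z\le(1-\hat\xi)\hat z$ and $\hat\xi\ge\kappa$. So the weight $\mu:=\hat z^{-1}$ satisfies

$$1-\rho(\mu)\ge\frac{\hat\xi-\kappa}{1-\kappa}\ge\hat\xi-\kappa .$$

If $\kappa\le\eta\hat\xi$, the procedure stops with this $\mu$ and with $\rho:=1-\hat\xi+\kappa$. Then (11) gives $1-\rho\ge(1-23\eta)\gamma$, as required.

*d) The number of steps.* Use $\kappa=\exp(-e^{L})$ for $L=L_0,2L_0,4L_0,\dots$, where $L_0:=\ln(n/\eta)$. Then $\ln B=e^L/\theta$, so by lemmas 1 and 2 a round takes $O(nL)$ steps. By (11) we always have $\hat\xi\ge\gamma/2$. The procedure thus stops at the latest when $L\ge\ln\ln(2/(\eta\gamma))$. Summation over the rounds gives the assertion. □

## 4. Lower bounds

The examples use nested finite decision sets, about which one step reveals very little. Put $y_0:=0$ and $y_k:=16^{-k}$ for $k\ge1$.

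**Lemma 4.** Let $A_1,A_2$ be real. For $t\ge1$ let $k(t)$ be the smallest index in $\{0,\dots,t\}$ that maximizes $A_1y_k-A_2y_k^2$. Then $k(t)$ is nondecreasing and takes at most three values.

**Proof.** Monotonicity holds because $k(t+1)$ is either $k(t)$ or $t+1$. If $A_2\le0$, the function $A_1y-A_2y^2$ is convex on $[y_0,y_1]$, so $k(t)\in\{0,1\}$. If $A_2>0\ge A_1$, then $k(t)=0$.

Now let $A_1,A_2>0$, and let $j\ge1$ be the first index with $y_j<A_1/A_2$. The indices $1,\dots,j-1$ do not beat the index $0$. As $y_{j+1}<A_1/(2A_2)$, the indices beyond $j+1$ do not beat $j+1$. Hence $k(t)\in\{0,j,j+1\}$. □

**Theorem 3.** Let $H$ be sufficiently large and $\delta=0$. Consider a procedure, possibly randomized, that uses at most $N$ maximization steps. Suppose that it performs one of the following tasks with probability at least $2/3$ for every model of the indicated kind.

a) For $n=2$, zero rewards and $\gamma\ge1/H$: find a weight with $1-\rho(\mu)\ge\gamma/2$.

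b) For $n=3$, $\mu\equiv1$, $M=1$ and $\rho=1-1/H$: find lower and upper bounds for $V$ at a distance less than $H/2$.

Then $N\ge\frac12\ln\ln H$.

**Proof.** In all models $\mathcal K=\{0,\dots,m\}$, and a step returns the smallest maximizing decision in each state. We say that a state *has level* $t$ if its decisions $0,\dots,t$ are as specified below and its other decisions are copies of decision $0$. Transition probabilities that are not mentioned are zero. We use finite families of models. By averaging, the random choices of the procedure can be fixed so that it succeeds on at least two thirds of the family.

a) Let $m$ be the largest integer with $2\cdot16^{3m}\le H$, and put $a:=y_m^2$. In model $t$, for $1\le t\le m$, state 1 has level $t$, and

$$p_{12}^k=y_k,\qquad p_{11}^k=1-a-y_k-y_k^2,\qquad p_{21}^k=a,\qquad p_{22}^k=1-a .$$

If $\mu^{-1}$ is proportional to $(1,1+x)$, then

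$$1-\rho(\mu)=\min\Big\{\frac{ax}{1+x},\ \ a+\min_{k\le t}\,(y_k^2-xy_k)\Big\}.$$

The choice $x=y_t$ shows that $\gamma\ge ay_t/2\ge1/H$. For a successful weight, the first term forces $x\ge y_t/4$. The second forces $x<y_t+a/y_t\le2y_t$. The intervals $[y_t/4,2y_t)$ are disjoint, so a weight is successful in at most one model.

By lemma 4, a given step has at most three different answers over all models. So the procedure has at most $3^N$ outputs, and $3^N\ge2m/3$.

b) Let $m$ be the largest integer with $256^{m+1}\le H$, and put $c:=y_m/4$. State 3 has reward $1$ and $p_{33}^k=\rho$. States 1 and 2 have reward $0$ and levels $t_1$ and $t_2$, with

$$p_{12}^k=\rho y_k,\qquad p_{11}^k=\rho(1-y_k-y_k^2),$$

$$p_{23}^k=\rho cy_k,\qquad p_{21}^k=\rho y_k^2,\qquad p_{22}^k=\rho(1-cy_k-y_k^2).$$

Put $\lambda:=(1-\rho)/\rho$, and note that $\lambda\le c^2/6$. Consider a policy $f$ whose decisions in states 1 and 2 have the parameters $y$ and $y'$. The vector $W:=V(f^{(\infty)})/H$ satisfies $W_3=1$ and

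$$(\lambda+y+y^2)W_1=yW_2,\qquad(\lambda+cy'+y'^2)W_2=cy'+y'^2W_1 .$$

Hence

$$W_2=\frac{cy'}{\lambda+cy'+y'^2d},\qquad\text{where } d:=\frac{\lambda+y^2}{\lambda+y+y^2}.$$

Suppose that $t_1+t_2=m$. Every policy has $d\ge y_{t_1}/(1+y_{t_1})$. So either $y'=0$, or $y'd\ge\frac{16}{17}y_m\ge3c$. Thus $V_2\le H/4$.

Suppose that $t_1+t_2=m+1$. Take $y=y_{t_1}$ and $y'=y_{t_2}$, so that $yy'=c/4$ and $y,y'\ge4c$. Since $d\le y+\lambda/y$,

$$\frac1{W_2}\le1+\frac\lambda{cy'}+\frac{yy'}c+\frac{\lambda y'}{cy}\le\frac54+\frac\lambda{2c^2}\le\frac43 .$$

Thus $V_2\ge3H/4$.

Our family is the following sequence of $2m-1$ models:

$$(t_1,t_2)=(1,m),\ (1,m-1),\ (2,m-1),\ (2,m-2),\ \dots,\ (m,1).$$

The two cases alternate, so no output is successful for two neighbours. Both levels are monotone along the sequence. By lemma 4, the answer to a given step therefore changes at most four times along it. After $N$ steps the sequence is divided into at most $5^N$ runs of consecutive models, on each of which the output is constant. The procedure succeeds on at most $(2m-1+5^N)/2$ models, and so $5^N\ge(2m-1)/3$.

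In both parts $\ln m=\ln\ln H-O(1)$. Since $\ln3<\ln5<2$, the assertion follows for large $H$. □

States without reward in which the system fades at once may be added to these examples. So for fixed $\varepsilon<1/2$ and $\delta=0$, the order $\ln\ln(1/\gamma)$ in theorem 2 is exact for every fixed $n\ge2$. The order $\ln\ln H$ in theorem 1 is exact for every fixed $n\ge3$.

## 5. Extensions and remarks

*Games.* The bounds for $V$ in theorem 1 do not depend on the convexity of $U$. Let

$$(Uv)_i=\sup_k\inf_{k'}\Big\{r_i^{kk'}+\sum_jp_{ij}^{kk'}v_j\Big\},$$

where the assumptions on $\mu,\rho,M$ hold for all pairs $(k,k')$. With mixed actions as decisions, this includes zero-sum stochastic games. Suppose that a step returns only a vector between $Uv-\delta\mu^{-1}$ and $Uv$.

The operator is monotone and, after rescaling, satisfies (3). It also satisfies (6), because the numbers $s_i^\pm$ in lemma 2 do not depend on the row. Hence the elimination gives bounds for its fixed point, at the same distance and in the same number of steps as in theorem 1. We make no assertion about strategies in this case.

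*Contraction alone does not suffice.* Let $\rho=1-1/H\ge\frac12$, $\chi(x):=\min\{1,\max\{0,x\}\}$ and $D(v):=(v_2-v_1)/2$. For distinct integers $t_1,t_2\in[0,H/8]$ define an operator on $\mathbb R^2$ by

$$(Fv)_1:=\rho v_1+\chi(D(v)-t_1),\qquad(Fv)_2:=\rho v_2+1-\chi(D(v)-t_2).$$

It is monotone, and $F(v+t)=Fv+\rho t$. So it is a contraction with radius $\rho$ in the supremum norm. It also maps the ball of radius $H$ into itself. At its fixed point $v$,

$$2D(v)=H\big(1-\chi(D(v)-t_1)-\chi(D(v)-t_2)\big),$$

which forces $D(v)<\min\{t_1,t_2\}+1$. Therefore $v_1=0$ if $t_1>t_2$, while $v_2=H$ and $v_1\ge3H/4$ if $t_1<t_2$.

Along the sequence $(t_1,t_2)=(1,0),(1,2),(3,2),(3,4),\dots$ these cases alternate, and the value of $F$ at a given point changes at most four times. The counting in the proof of theorem 3b) now shows that $\log_5H-O(1)$ evaluations of $F$ are needed for bounds at a distance less than $H/2$. The double logarithm in theorem 1 thus rests on the representation of $U$ by transition probabilities and bounded rewards.

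*Other work.* The family of boxes in theorem 1 has $(2n\ln(3H)/\varepsilon)^{O(n)}$ members. Each iteration solves a linear program whose size is polynomial in that number. Theorem 2 requires in addition a solution of (7) for an explicitly known operator. The theorems therefore determine how often the decision space has to be searched, and are not offered as practical methods for large $n$. We do not know whether the factor $n$ in front of the double logarithm is necessary.
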